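# Learning Across Games: A Sharp Nash Theorem and Its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Mengel's model of learning across games, players learn at the same time how to group games into analogy classes and what to play in each class. This paper determines which behavior the model can support when reasoning costs are small. Let $\lambda$ be the ratio of noise in partition choice to noise in action choice, and let $M$ be the number of actions. If $\lambda\ge 2M-3$, every rest point, stable or not, induces approximately Nash play in every game, with an optimal error constant. Below this threshold a strictly dominated action can be stable even if reasoning is free. Conversely, every Nash equilibrium of every finite $n$-player game becomes asymptotically stable when $n+1$ suitable games are played alongside it. This confirms a conjecture of Mengel, whose result for mixed equilibria covered $2\times2$ coordination games. With two players, two additional games suffice to destabilize all strict equilibria at once.

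JEL Classification: C72, C73, D83.

Keywords: Learning, Analogies, Replicator Dynamics, Equilibrium Selection.

## 1 Introduction

People rarely face one strategic situation in isolation, and keeping all their situations apart takes effort. Mengel (2008, 2012) models this by letting players reinforce both a partition of the set of games and an action for each cell of the partition. Her basic result says that, for small reasoning costs, stable points of this process induce Nash play in every game. She then shows that some equilibria which are unstable in a single game become stable, and conjectures that this holds much more widely for mixed equilibria.

Two questions remain. To see the first, picture an employee who handles two kinds of request with the same routine, although it is wrong for one of them. Now and then she tries treating them separately. If she does so rarely, she forgets between trials what works for each. The trials go badly and confirm her habit. How much experimentation does Nash play require? The second question is which Nash equilibria the process can sustain. We answer both, for any number of players.

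- If the noise ratio $\lambda$ is at least $2M-3$, every rest point is approximately Nash in every game. As noise vanishes, the frequency-weighted loss from any action in use is at most an explicit constant, between one and two, times the largest cost of an extra class.
- The threshold and the constant are both best possible.
- Every Nash equilibrium of every finite game can be stabilized by learning across games, for arbitrarily small reasoning costs. No regularity assumption is needed.
- In two-player games, all strict equilibria can be destabilized together. In square games this can be done while stabilizing a prescribed completely mixed equilibrium.

The first and third results show that, above the threshold, the model predicts exactly Nash equilibrium when the other games are unknown. They sharpen and extend Propositions 2, 4 and 5 of Mengel (2008). We also find that her Propositions 2 and 3(ii) do not hold as stated, and our results supply valid replacements. All such references are to the August 2008 version. None of our proofs relies on its results.

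Section 2 sets up the model and Section 3 states the results. Section 4 treats large sets of games and discusses scope. Section 5 reviews related work and Section 6 concludes. All proofs are in the appendices.

## 2 The Model

### 2.1 Games, Partitions, Payoffs

There are $n\ge2$ players. Player $i$ has action set $A_i$, with $M_i=|A_i|\ge2$, in each of $J$ games. The set of games is $\Gamma$. Game $j$ has payoffs $\pi_j^i$ and frequency $f_j>0$.

An *analogy class* is a nonempty set $g\subseteq\Gamma$. There are $L$ partitions of $\Gamma$, and $G_C=\{\Gamma\}$ is the coarsest. Using partition $G$ costs $\Xi(|G|)$, where $\Xi$ is strictly increasing and $0\le\Xi<\xi$. Let $c<\xi$ be the largest increment $\Xi(k+1)-\Xi(k)$, with $c=0$ if $J=1$. Propositions 1 and 2 also allow $\Xi\equiv0$.

Player $i$'s state $x^i$ consists of a distribution $q^i$ over partitions and a mixed action $p^i_g$ for each class. Put
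$$Q^i_g=\sum_{G\ni g}q^i_G,\qquad \sigma^i_j=\sum_{g\ni j}Q^i_gp^i_g .$$
Thus $\sigma^i_j$ is her observed play in game $j$. Her frequency-weighted payoffs are
$$u^i_j(a)=f_j\,\pi^i_j(a,\sigma_j^{-i}),\qquad u^i_g=\sum_{j\in g}u^i_j .$$
The net payoff of a partition and her average net payoff are
$$V^i_G=\sum_{g\in G}p^i_g\cdot u^i_g-\Xi(|G|),\qquad \bar V^i=\sum_Gq^i_GV^i_G .$$

### 2.2 Learning

For $\varepsilon,\lambda>0$ the dynamics are
$$\dot p^i_{ga}=Q^i_g\,p^i_{ga}\big(u^i_g(a)-p^i_g\cdot u^i_g\big)+\varepsilon(1-M_ip^i_{ga}),\tag{1}$$
$$\dot q^i_G=q^i_G\big(V^i_G-\bar V^i\big)+\lambda\varepsilon(1-Lq^i_G).\tag{2}$$
For $n=2$ these are equations (5)–(6) of Mengel (2008), the mean dynamics of her reinforcement process. Her Assumption A1 fixes $\lambda$ and lets $\varepsilon\to0$. We call $(\sigma_j)_{j\in\Gamma}$ a *stable outcome* if it is a limit of the play at asymptotically stable rest points along a sequence $\varepsilon\to0$.

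Rest points exist by Brouwer's theorem and are interior. Dropping the player index, they are the solutions of
$$p_g\cdot u_g-u_g(a)=\frac{\varepsilon}{Q_g}\Big(\frac1{p_{ga}}-M\Big),\tag{3}$$
$$\bar V-V_G=\lambda\varepsilon\Big(\frac1{q_G}-L\Big).\tag{4}$$

Payoff terms that do not depend on a player's own action do not affect (1)–(2). We may therefore construct games by specifying the $u^i_j$, and add constants afterwards to make payoffs positive.

## 3 Results

### 3.1 Action Choices

Let $\delta^i_j(a)=\max_bu^i_j(b)-u^i_j(a)$ be the weighted loss from action $a$ in game $j$. For $\lambda\ge2M-3$ define
$$\kappa=\max\{0,\,2M-2-\lambda\}\in[0,1],\qquad \Theta(\lambda,M)=\frac{2}{1+\sqrt{1-\kappa^2}}\in[1,2].$$

**Proposition 1** *Let $\lambda\ge2M_i-3$ and $\Theta=\Theta(\lambda,M_i)$. For every $\varepsilon>0$, at every rest point, and for every game $j$ and action $a$,*
$$\sigma^i_j(a)\,\big(\delta^i_j(a)-\Theta c\big)\le\Theta L(1+\lambda)\,\varepsilon .$$

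**Proof.** Appendix B. ■

Suppose the condition holds for all players. As $\varepsilon\to0$, every action still used in game $j$ is within $\Theta c/f_j$ of a best reply. By compactness, play at all rest points approaches the Nash set of each game as $\varepsilon$ and $c$ vanish, in any order. For small $c$, a stable outcome that is pure in some game is an exact equilibrium of that game.

Neither the threshold nor the constant can be improved.

**Proposition 2** *Let all players have $M$ actions and let $\delta>0$. Suppose that either (i) $\lambda<2M-3$, or (ii) $\lambda\ge2M-3$ and $\delta<\Theta(\lambda,M)c$. Then there are two games with a stable outcome in which every player chooses, with probability one, an action that is strictly dominated in the second game and has weighted loss $\delta$ there. In case (i), the same two games work for all cost functions.*

**Proof.** Appendix B. ■

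The reason can be read from (3). A class used with probability of order $\varepsilon$ has $\varepsilon/Q_g$ of order one, so its action choice stays noisy in the limit. The argument in Mengel (2008, Appendix C) treats such classes as playing best replies. In fact a finer partition can be handicapped by its own noise, and only a large enough $\lambda$ offsets this.

#### 3.1.1 Two examples

The first example has equal noise in both choices.

**Claim 1** *Let $\lambda=1$. Two equally frequent games have three actions, and each player's payoff depends only on her own action. The payoffs are $(5,1,1)$ in the first game and $(5,6,1)$ in the second. For every cost function, choosing the first action in both games is a stable outcome.*

**Proof.** Appendix B. ■

The second example shows that the error term in Proposition 1 is needed even when the games are fixed and costs are small.

**Claim 2** *Let $n=2$, $M_1=M_2=2$ and $\lambda\ge2$. In game 1, each player gets 1 from the first action and 0 from the second. Game 2 is matching pennies with payoffs 1 and 0, and player 1 wants to match. If $0<c<\min\{f_1,f_2\}$, there is a unique stable outcome. It induces the strict equilibrium in game 1. In game 2, players 1 and 2 choose the first action with probabilities $\frac12+\frac{c}{2f_2}$ and $\frac12-\frac{c}{2f_2}$.*

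**Proof.** Appendix B. ■

Thus exact Nash play, as asserted in Mengel's Proposition 2, can fail for all small positive costs. Moreover, the strict equilibrium survives at all frequencies, although it lies in the support of the unique, stable equilibrium of game 2. This is contrary to her Proposition 3(ii).

#### 3.1.2 Stabilization of all Nash equilibria

We now turn to the converse of Proposition 1.

**Proposition 3** *Let $\hat\sigma$ be any Nash equilibrium of any finite $n$-player game $\gamma$. Fix any $\lambda>0$, any cost function, and any positive frequencies for $n+2$ games. There are $n+1$ further games, each with $\hat\sigma$ as a Nash equilibrium, such that the following holds when they are learned together with $\gamma$.*

*For all small $\varepsilon$ there is an asymptotically stable rest point at which every player uses $G_C$ with probability $1-O(\varepsilon)$ and $\sigma_j=\hat\sigma+O(\varepsilon)$ in every game.*

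*Unless exactly one player randomizes in $\hat\sigma$, the further games can be chosen independently of $\lambda$ and of the cost function.*

**Proof.** Appendix C. ■

The equilibrium may use weakly dominated actions, have supports of unequal size, or belong to a continuum. It may also have index $-1$.

The natural first step is to make the sum of the games zero-sum. This is not enough for a proof, because the unused classes perturb play at order $\varepsilon$, which is also the order of the damping. Their feedback passes through the payoffs of $\gamma$ and may have the wrong sign. We cancel it with $n$ copies of $\gamma$ in which each player's strategic incentives are rescaled. The players' scale factors form mutually orthogonal vectors. One more game then places the rest point at $\hat\sigma$.

Propositions 1 and 3 immediately give a characterization.

**Corollary** *Fix $\gamma$, a frequency $f\in(0,1)$, and $\lambda\ge2\max_iM_i-3$. A profile is a Nash equilibrium of $\gamma$ if and only if, for every $\xi>0$, it is induced in $\gamma$ by a stable outcome of some environment in which $\gamma$ has frequency $f$ and costs are below $\xi$.*

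#### 3.1.3 Destabilization of strict equilibria

Despite Claim 2, strict equilibria can be destabilized by games that are well behaved on their own.

**Proposition 4** *Let $n=2$ and $\lambda\ge3(\max_iM_i-1)$. Fix positive frequencies for three games, and let $\Xi=\xi\,\Xi_0$ for a fixed strictly increasing $\Xi_0$ with values in $[0,1)$.*

*(i) For every game $\gamma$ there are two further games and a number $\eta>0$ with these properties. Each further game has a unique Nash equilibrium, which is a stable outcome when that game is learned alone. When the three games are learned together and $0<\xi<\eta$, every stable outcome induces play in $\gamma$ at distance at least $\eta$ from every pure profile.*

*(ii) Suppose $M_1=M_2$ and $\gamma$ has a strict equilibrium and a completely mixed equilibrium $\hat\sigma$. Then the two games in (i) can be chosen so that playing $\hat\sigma$ in all three games is a stable outcome for every $\xi>0$.*

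**Proof.** Appendix D. ■

Part (i) does not assert that a stable outcome exists. Part (ii) does, and it applies to pure coordination games of every size.

## 4 Extensions and Discussion

### 4.1 Many Games

The threshold $2M-3$ is sharp as a condition valid for all sets of games. When there are many games, much less experimentation is enough. Let $B_m$ be the number of partitions of a set of $m$ elements.

**Proposition 5** *Let $m=\lceil J/M_i\rceil$ and $\lambda\ge M_i(M_i-1)2^m/B_m$. Then at every rest point*
$$\sum_j\sum_a\sigma^i_j(a)\,\delta^i_j(a)\le\xi+L\lambda\varepsilon .$$

**Proof.** Appendix B. ■

Since $B_m/2^m\to\infty$, every fixed $\lambda>0$ satisfies the condition once $J$ is large. Noise is supplied to each partition, and partitions far outnumber the classes that need practice.

### 4.2 Scope

All results concern the mean dynamics (1)–(2), and stability is local. We make no claim of global convergence. The further games in Propositions 3 and 4 are designed for the purpose, and their stakes grow as their frequencies shrink. Restrictions on the surrounding games can therefore still yield sharper predictions.

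## 5 Related Literature

The model, and the idea that pooling games changes the stability of equilibria, are due to Mengel (2008, 2012). Her stabilization results cover two players and either a mixed equilibrium of a $2\times2$ coordination game or a pure equilibrium in weakly dominated strategies. Jehiel (2005) and Jehiel and Weber (2025) study analogy classes that coarsen beliefs. Jehiel and Satpathy (2024) study learning with given categories of alternatives.

For a single game, Hopkins (2002) links perturbed reinforcement learning to perturbed replicator dynamics. Bauer, Broom and Alonso (2019) show that rest points of such dynamics are approximate equilibria, which is the one-game counterpart of Proposition 1. That ratios of vanishing noise terms can decide stability is the theme of Gale, Binmore and Samuelson (1995) and Binmore and Samuelson (1999). There the ratio selects among Nash equilibria, while here it determines whether play is Nash at all.

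Demichelis and Ritzberger (2003) give index restrictions on the equilibria that standard single-game dynamics can make stable. Toonsi and Shamma (2023, 2025) stabilize isolated, completely mixed equilibria by designing higher-order learning rules. Proposition 3 keeps the learning rule fixed, varies the surrounding games, and covers all equilibria.

Several tools are borrowed. The gradient form of selection with mutation goes back to Hofbauer (1985). The cancellation of zero-sum cross terms follows Rosen (1965) and Hofbauer and Hopkins (2005). The concavity argument in Lemma 1 is in the spirit of the weighted regularizers of Hoda et al. (2010). The scale factors in Proposition 3 are the Helmert contrasts of statistics.

## 6 Conclusions

Learning across games supports Nash equilibrium as a prediction for all sets of games exactly when partitions are explored often enough, namely when $\lambda\ge2M-3$. It supports no refinement of Nash equilibrium that is independent of the other games, because every equilibrium is stable in some environment. It remains open whether every equilibrium can be made the only stable outcome.

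## A Appendix: Preliminaries

We drop the player index when only one player is involved. Define
$$W^i=\bar V^i+\varepsilon\sum_{g,a}\log p^i_{ga}+\lambda\varepsilon\sum_G\log q^i_G .$$
On vectors tangent to the product of simplices, let $\mathcal M$ be the metric $v\cdot\mathcal Mw=\sum_kv_kw_k/x_k$. Let $\Phi$ be the vector whose $i$th block is the gradient of $W^i$ in $x^i$. Divide each equation in (1)–(2) by its own coordinate and pair it with a tangent vector. This gives
$$\mathcal M\dot x=\Phi .\tag{5}$$
This form is preserved when each player's coordinates are changed separately. At a rest point, the linearization is $\mathcal M\dot v=D\Phi\,v$.

A *plan* $(a_j)$ assigns an action to each game. Its net payoff is $\sum_ju_j(a_j)-\Xi(k)$, where $k$ is the number of distinct actions it uses. At a rest point, (3) gives
$$p_g\cdot u_g\ge u_g(a)-\varepsilon(M-1)/Q_g\qquad\text{for all }g,a.\tag{6}$$
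By (4), for every plan that is constant on the classes of $G$,
$$\bar V+L\lambda\varepsilon\ge\sum_ju_j(a_j)-\Xi(|G|)+\frac{\lambda\varepsilon}{q_G}-\sum_{g\in G}\frac{(M-1)\varepsilon}{Q_g}.\tag{7}$$

**Lemma 1** *Let $n=2$ and $\lambda\ge J(\max_iM_i-1)$, and consider any rest point.*

*(i) $\bar V^i+L\lambda\varepsilon$ is at least the net payoff of every plan of player $i$.*

*(ii) Suppose $\alpha W^1+W^2$ is the sum of a function of $x^1$ and a function of $x^2$, for some $\alpha>0$. Then the rest point is asymptotically stable.*

**Proof.** (i) Apply (7) to the partition into level sets of the plan, and use $Q_g\ge q_G$ and $|G|\le J$.

(ii) Use $q$ and $m_{ga}=Q_gp_{ga}$ as one player's coordinates. They satisfy linear constraints, and $\bar V$ is linear in them. Let $\eta_{ga},\eta_g,\eta_G$ be the relative changes of $m_{ga},Q_g,q_G$ along a tangent vector. Then
$$-\varepsilon^{-1}D^2W=\sum_{g,a}\eta_{ga}^2-M\sum_g\eta_g^2+\lambda\sum_G\eta_G^2 .$$
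Now $\eta_g$ is a weighted average of the $\eta_{ga}$, and also of the $\eta_G$ with $G\ni g$. Hence $\eta_g^2\le\sum_ap_{ga}\eta_{ga}^2$ and $\eta_g^2\le\sum_{G\ni g}\eta_G^2$. So the expression above is at least
$$\sum_{g,a}(1-p_{ga})\eta_{ga}^2+\sum_G\big(\lambda-(M-1)|G|\big)\eta_G^2 .$$
If this vanishes, all $\eta_{ga}$ vanish, and so does $\eta_G$ for every partition except possibly the finest. That one vanishes too, since $q$ sums to one. Thus each player's own Hessian is negative definite.

Along the linearization, the derivative of $\frac12(\alpha\,v^1\cdot\mathcal M^1v^1+v^2\cdot\mathcal M^2v^2)$ is the weighted sum of these two Hessians plus the mixed derivative of $\alpha W^1+W^2$. The mixed derivative is zero, so the total is negative definite. ■

## B Appendix: Proofs on Nash Play

**Proof of Proposition 1.** Fix $j$ and $a$, and write $\delta=\delta_j(a)$. We may assume $\delta>0$. Let $b$ be a best reply in game $j$, and write $j$ for the class $\{j\}$. By (3),
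$$\frac1{p_{ja}}-\frac1{p_{jb}}=\frac{Q_j\delta}{\varepsilon}=:2w .$$
Put $X=1/p_{ja}$. The inequality $p_{ja}+p_{jb}\le1$ is equivalent to $(X-1)(X-2w-1)\ge1$, and $X-2w>1$. Together with the Cauchy–Schwarz inequality, this gives
$$X\ge1+w+\sqrt{1+w^2}\ge1+w+\kappa+w\sqrt{1-\kappa^2}=1+\kappa+2w/\Theta .$$
Substituting in (3),
$$p_j\cdot u_j-u_j(a)\ge\frac\delta\Theta-\frac{\varepsilon(M-1-\kappa)}{Q_j}.\tag{8}$$

Take any partition $G$, and let $g\in G$ contain $j$. We claim that
$$q_Gp_{ga}\,(\delta/\Theta-c)\le(1+\lambda)\varepsilon .\tag{9}$$
If $g=\{j\}$, this follows from $Q_j\delta\le\varepsilon/p_{ja}$.

Otherwise let $G'$ be obtained by splitting $g$ into $\{j\}$ and $g'=g\setminus\{j\}$. Apply (8) to $\{j\}$ and (6) to $g'$. For $g$, equation (3) gives $p_g\cdot u_g-u_g(a)\le\varepsilon/(q_Gp_{ga})$. Since $u_g=u_j+u_{g'}$, $Q_j\ge q_{G'}$, $Q_{g'}\ge q_{G'}$ and $M-1-\kappa\ge0$, we obtain
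$$V_{G'}-V_G\ge\frac\delta\Theta-c-\frac{\varepsilon(2M-2-\kappa)}{q_{G'}}-\frac{\varepsilon}{q_Gp_{ga}} .$$
By (4), the left side equals $\lambda\varepsilon/q_G-\lambda\varepsilon/q_{G'}$. Because $2M-2-\kappa\le\lambda$, it follows that
$$\frac\delta\Theta-c\le\frac{\lambda\varepsilon}{q_G}+\frac{\varepsilon}{q_Gp_{ga}},$$
which implies (9). Summing (9) over the $L$ partitions proves the result. ■

**Proof of Proposition 2.** Give every player the following weighted payoffs, which depend only on her own action:
$$u_1=(0,-K,\dots,-K),\qquad u_2=(0,\delta,-K,\dots,-K),\qquad K>\delta .$$
By (5), the dynamics are a product of identical gradient systems, so it suffices to consider one player.

Let $q$ be the probability of the fine partition, and let $\phi(q)=\max_pW$. For $q\in(0,1)$, $W$ is strongly concave in $p$ and has an interior maximizer. So $\phi$ is real analytic. It tends to $-\infty$ at both ends, and hence its critical points are isolated. A local maximum of $\phi$ therefore gives a strict local maximum of $W$ that is an isolated critical point. Such a point is asymptotically stable.

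Fix $t>0$ and put $q=\varepsilon t$. The maximizing $p_j$, $j=1,2$, maximizes $t\,p\cdot u_j+\sum_a\log p_a$. It does not depend on $\varepsilon$, and it satisfies $p_j\cdot u_j=(1/p_{j1}-M)/t$. Since $K>\delta$, the maximizing $p_\Gamma$ tends to the first action as $\varepsilon\to0$. By the envelope theorem,
$$\phi'(\varepsilon t)\to\frac{\lambda-\chi(t)}t,\qquad \chi(t)=tc+2M-\frac1{p_{11}}-\frac1{p_{21}} .$$
Suppose $\chi(t)>\lambda$. Then for all small $\varepsilon$, $\phi$ has a local maximum in $(0,\varepsilon t)$. The corresponding stable rest points converge to the first action in both games, as required.

It remains to choose $t$ and $K$. Put $w=t\delta/2$ and let $K\to\infty$. Actions with payoff $-K$ have probability at most $1/(tK)$. So $p_{11}\to1$ and $p_{21}+p_{22}\to1$, while $1/p_{21}-1/p_{22}=2w$. Consequently, with $k=2M-2-\lambda$,
$$\chi(t)-\lambda\to\frac{2wc}\delta+k-w-\sqrt{1+w^2}.$$
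In case (i) we have $k>1$. The limit is then positive for small $w$ even if $c=0$, and $\chi$ increases with $c$. In case (ii) we have $k\le1$, and
$$\inf_{w>0}\frac{\sqrt{1+w^2}-k}{w}=\sqrt{1-\kappa^2}.$$
The limit is thus positive for some $w$ whenever $2c/\delta>1+\sqrt{1-\kappa^2}$, that is, whenever $\delta<\Theta c$. ■

**Proof of Claim 1.** This is the preceding construction with $M=3$, $K=2$ and $\delta=\frac12$. Take $t=1$. Then $p_1=(\frac12,\frac14,\frac14)$. The number $X=1/p_{21}$ solves
$$\frac1X+\frac1{X-1/2}+\frac1{X+2}=1 .$$
The left side is decreasing and equals $14/15$ at $X=3$, so $X<3$. Hence $\chi(1)>6-2-3=\lambda$. ■

**Proof of Claim 2.** Lemma 1(ii) applies with $\alpha=1$, so every rest point is asymptotically stable.

A state induces a lottery over plans, by drawing a partition and then an action for each class. The expected net payoff of this lottery is at least $\bar V$. By Lemma 1(i), limits of rest points therefore induce Nash equilibria of the finite game in which the players choose plans.

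Since $f_1>c$, plans using the second action in game 1 are strictly dominated. What remains is matching pennies with stakes $f_2$ and a bonus $c<f_2$ for the first action. Its unique equilibrium is the one stated. ■

**Proof of Proposition 5.** Choose a plan of best replies. Let $\mathcal F$ be the set of partitions on whose classes this plan is constant, and let $m'\ge m$ be the size of its largest level set. Then $|\mathcal F|\ge B_{m'}$, and at most $M2^{m'}$ classes occur in members of $\mathcal F$.

Multiply (7) by $q_G$ and sum over $\mathcal F$. The last two terms contribute at least
$$\varepsilon\big(\lambda B_{m'}-(M-1)M2^{m'}\big).$$
This is nonnegative because $B_{k+1}\ge2B_k$ for $k\ge1$. Hence $\bar V+L\lambda\varepsilon\ge\sum_j\max_au_j(a)-\xi$. Finally, $\bar V\le\sum_j\sigma_j\cdot u_j$. ■

## C Appendix: Stabilization

### C.1 Coordinates near the coarse partition

Let $S_i$ be the support of $\hat\sigma^i$. Let $T^i$ be the space of vectors supported on $S_i$ whose entries sum to zero, and put $T=\bigoplus_iT^i$. We stack the players' payoff vectors and consider environments of the form
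$$u_j=-\rho_j+h_j(\sigma_j),\qquad h_j(\hat\sigma)=0,\qquad\sum_jh_j(\sigma)=Z(\sigma-\hat\sigma)\ \text{ for all }\sigma.\tag{10}$$
Here $Z$ is skew-symmetric. Each $\rho^i_j$ is nonnegative and vanishes on $S_i$. Writing $\rho_g=\sum_{j\in g}\rho_j$, we require $\rho^i_\Gamma>0$ off $S_i$.

For each player introduce coordinates $\omega=(z,y,t,p)$ by
$$p_\Gamma=\hat\sigma+z+\varepsilon\sum_{a\notin S}y_a(e_a-\hat\sigma),\qquad q_G=\varepsilon t_G\quad(G\ne G_C),\qquad p=(p_g)_{g\ne\Gamma},$$
where $z\in T^i$ and $e_a$ is the unit vector of action $a$. With $R_g=\sum_{G\ni g}t_G$ for $g\neq\Gamma$, we have $\sigma_j=\hat\sigma+z+\varepsilon\tau_j$, where
$$\tau_j=\sum_{a\notin S}y_a(e_a-\hat\sigma)+\sum_{g\ni j,\ g\ne\Gamma}R_g(p_g-p_\Gamma).$$

From now on $\omega$ stacks all players' coordinates, and $v=(v_z,v_y,v_t,v_p)$ is a tangent vector. The derivative of $\sigma_j$ along $v$ is $v_z+\varepsilon D\tau_j[v]$, and $\rho_j\cdot v_z=0$. So (10) gives
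$$v\cdot\Phi=v_z\cdot Zz+\varepsilon\,v\cdot\Psi(\omega,\varepsilon),\tag{11}$$
where $\Psi$ is smooth up to and including $\varepsilon=0$. At $\varepsilon=0$,
$$v\cdot\Psi=DF[v]+\sum_j\Big\{v_z\cdot Dh_j(\hat\sigma+z)[\tau_j]+D\tau_j[v]\cdot h_j(\hat\sigma+z)\Big\}.\tag{12}$$
Here $F=\sum_iF^i$. With $c_G=\Xi(|G|)-\Xi(1)>0$, each $F^i$ has the form
$$\sum_{a\in S}\log(\hat\sigma_a+z_a)+\sum_{a\notin S}\big(\log y_a-\rho_\Gamma(a)y_a\big)+\sum_{G\ne G_C}\Big(\lambda\log t_G-t_Gc_G-t_G\sum_{g\in G}\rho_g\cdot p_g\Big)+\sum_{g\ne\Gamma,\,a}\log p_{ga}.$$

Call $\hat\omega$ a *base point* if $\hat z=0$ and it is a critical point of $F$ in $(y,t,p)$.

**Lemma 2** *At a base point, $H=-D^2F$ is positive definite.*

**Proof.** The $z$ and $y$ terms are separate and strongly concave. For the rest, put $k_{Gga}=t_Gp_{ga}\rho_g(a)\ge0$ for $g\in G$. The first-order conditions are
$$\lambda=t_Gc_G+\sum_{g\in G,\,a}k_{Gga},\qquad 1=\mu_gp_{ga}+\sum_{G\ni g}k_{Gga},$$
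where $\mu_g$ is a Lagrange multiplier. Taking $a\in S$ shows that $\mu_g>0$. Let $\eta_G$ and $\eta_{ga}$ be the relative changes of $t_G$ and $p_{ga}$. The quadratic form is
$$\lambda\sum\eta_G^2+\sum\eta_{ga}^2+2\sum k_{Gga}\eta_G\eta_{ga}=\sum t_Gc_G\eta_G^2+\sum\mu_gp_{ga}\eta_{ga}^2+\sum k_{Gga}(\eta_G+\eta_{ga})^2,$$
which is positive definite. ■

Write $N_j=Dh_j(\hat\sigma)$, $\hat\tau_j=\tau_j(\hat\omega,0)$ and $\hat D=D_\omega\Psi(\hat\omega,0)$. Differentiating (12) gives
$$v'\cdot\hat Dv=-v'\cdot Hv+\sum_j\Big\{v'_z\cdot N_jD\tau_j[v]+D\tau_j[v']\cdot N_jv_z+v'_z\cdot D^2h_j(\hat\sigma)[v_z,\hat\tau_j]\Big\}.\tag{13}$$

Finally, the metric $\mathcal M$ is block diagonal in $(z,y)$, $t$ and $p$. As $(\omega,\varepsilon)\to(\hat\omega,0)$, its $t$ block is $\varepsilon(\hat{\mathcal M}_t+o(1))$ and its $p$ block is $\hat{\mathcal M}_p+o(1)$. The limits are the positive definite forms $\sum(dt_G)^2/\hat t_G$ and $\sum(dp_{ga})^2/\hat p_{ga}$.

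### C.2 Proof of Proposition 3

*Step 1: The games.* Index the games by $0,1,\dots,n,*$, with $\gamma$ as game 0. Normalize equilibrium payoffs in $\gamma$ to zero and write $u_0=-\rho+h(\sigma_0)$, where $h(\hat\sigma)=0$. Then $\rho\ge0$, and $\rho$ vanishes on the supports. For each player $i$ let
$$s^i=(s^i_0,\dots,s^i_n)=(\underbrace{1,\dots,1}_{i},-i,0,\dots,0).$$
Define
$$u^i_j=-\rho^i+s^i_j\,h^i(\sigma_j^{-i})\quad(0\le j\le n),\qquad u^i_*=-\mathbf 1_{A_i\setminus S_i}+\sum_{k\ne i}Z^{ik}(\sigma^k_*-\hat\sigma^k).$$
The matrix $Z$, skew-symmetric with zero diagonal blocks, is chosen in Step 2. These vectors are affine in each opponent's strategy, so they define finite games. Each has $\hat\sigma$ as an equilibrium. Since $s^i_0=1$, game 0 is $\gamma$. Since $\sum_js^i_j=0$, condition (10) holds.

Permutations of the games $0,\dots,n$ act orthogonally on each player's coordinates. They fix $z$ and $y$, preserve $F^i$ and $\tau_*$, and permute $\tau_0,\dots,\tau_n$.

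The $(y,t,p)$ part of $F^i$ tends to $-\infty$ at the boundary of its domain and at infinity. It therefore has a maximizer among permutation-invariant points. The gradient there is invariant and orthogonal to all invariant directions, so it vanishes. This gives an invariant base point $\hat\omega$, which does not depend on $Z$.

At this point $\hat\tau_0=\dots=\hat\tau_n$. Since $\sum_js^i_j=0$ and $h_*$ is affine, the $D^2h_j$ terms in (13) sum to zero. For the same reason, (12) reduces to
$$v\cdot\Psi(\hat\omega,0)=v_z\cdot(b+Z\hat\tau_*),$$
where $b^i$ is the orthogonal projection of $(1/\hat\sigma^i_a)_{a\in S_i}$ onto $T^i$.

*Step 2: The choice of $Z$.* We find $Z$ and $r\in T$ such that
$$b+Z(\hat\tau_*+r)\ \text{ is orthogonal to }T.\tag{14}$$

If no player randomizes, then $T=0$, and we take $Z=0$.

Suppose at least two players randomize. For each of them write $b^i=\beta_id^i$, with $d^i\in T^i$ a unit vector. Choose a unit vector $\alpha$, indexed by these players, that is orthogonal to $\beta$. Set
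$$Z^{ik}=(\beta_i\alpha_k-\alpha_i\beta_k)\,d^i(d^k)^\top,$$
and let all other blocks be zero. Then $Z$ maps $(\alpha_kd^k)_k$ to $b$, and it annihilates the orthogonal complement of $T$. So (14) holds with $r=-(\alpha_kd^k)_k-\operatorname{proj}_T\hat\tau_*$. In both cases so far, $Z$ is independent of $\lambda$ and $\Xi$.

Suppose exactly one player $i$ randomizes. Take $k\ne i$ and $a\notin S_k$. Then $\hat\tau^k_*(a)>0$. Set
$$Z^{ik}=-\frac{b^ie_a^\top}{\hat\tau^k_*(a)},\qquad Z^{ki}=-(Z^{ik})^\top,$$
let all other blocks be zero, and take $r=0$.

*Step 3: Cancelling the feedback.* Let $E_m$ average a player's tangent vector over all permutations of the games $0,\dots,m$. These are nested orthogonal projections, with $E_0=I$. Put $\Pi_m=E_{m-1}-E_m$. Then $E_n,\Pi_1,\dots,\Pi_n$ are mutually orthogonal projections that sum to $I$. They commute with $H$, $\hat{\mathcal M}_t$ and $\hat{\mathcal M}_p$.

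For a tangent vector $v^k$ of any player $k$, let
$$\ell_i(v^k)=\sum_{j=0}^ns^i_j\,D\tau^k_j[v^k].$$
Averaging $s^i$ over permutations of $0,\dots,i-1$ leaves it unchanged. Averaging it over permutations of $0,\dots,i$ gives zero. Hence $\ell_i=\ell_i\circ\Pi_i$.

For $\theta\in(0,1)$ let $P$ be block diagonal across players, with
$$P^i=E_n+\theta\,\Pi_i+\theta^{-1}\sum_{m\ne i}\Pi_m ,$$
and put $\|v\|^2=v\cdot Pv$. Then $(Pv)_z=v_z$ and $D\tau_*[Pv]=D\tau_*[v]$.

Take $v'=Pv$ in (13). The two terms of game $*$ cancel because $Z$ is skew-symmetric. Writing $N^{ik}$ for the blocks of $Dh(\hat\sigma)$, we are left with
$$Pv\cdot\hat Dv=-Pv\cdot Hv+\sum_{i\ne k}\Big\{v^i_z\cdot N^{ik}\ell_i(\Pi_iv^k)+\theta\,\ell_i(\Pi_iv^i)\cdot N^{ik}v^k_z\Big\}.$$
Let $m_0>0$ be the least eigenvalue of $H$. Since $H$ commutes with the projections, $Pv\cdot Hv\ge m_0\|v\|^2$. In the Euclidean norm $|\cdot|$,
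$$|v_z|\le\|v\|,\qquad|\Pi_iv^k|\le\theta^{1/2}\|v\|\quad(k\ne i),\qquad\theta\,|\Pi_iv^i|\le\theta^{1/2}\|v\| .$$
So the sum over $i\neq k$ is at most a constant, independent of $\theta$, times $\theta^{1/2}\|v\|^2$. Fix $\theta$ small. Then for some $m_1>0$,
$$Pv\cdot\hat Dv\le-m_1|v|^2\qquad\text{for all }v.\tag{15}$$

*Step 4: Existence.* Consider $\omega=\hat\omega+\varepsilon r+v$, with $r$ added to the $z$ coordinates. By (11), (14), (15) and $v_z\cdot Zv_z=0$,
$$Pv\cdot\Phi\le\varepsilon\big(-m_1|v|^2+O(\varepsilon|v|+|v|^3)\big).$$
For a large fixed $K$ and all small $\varepsilon$, this is negative on the sphere $|v|=K\varepsilon$. So the field $P\Phi$ points inward there, and by Brouwer's theorem it has a zero inside. This is a rest point $\omega_\varepsilon=\hat\omega+O(\varepsilon)$. At it, $q_{G_C}=1-O(\varepsilon)$ and $\sigma_j=\hat\sigma+O(\varepsilon)$.

*Step 5: Stability.* Evaluate $\mathcal M$ at $\omega_\varepsilon$. Form $\tilde{\mathcal M}$ by replacing its $t$ and $p$ blocks with $\varepsilon\hat{\mathcal M}_t$ and $\hat{\mathcal M}_p$. Then $\tilde{\mathcal M}$ commutes with $P$, so $\Lambda=\frac12v\cdot\tilde{\mathcal M}Pv$ is positive definite.

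Along the linearization, $\dot\Lambda=v'\cdot D\Phi\,v$, where $v'=\mathcal M^{-1}\tilde{\mathcal M}Pv$. We have $v'=Pv+o(1)|v|$. Also $v'_z=v_z$ exactly, because the $(z,y)$ block was not changed. By (11) and (15),
$$\dot\Lambda=v_z\cdot Zv_z+\varepsilon\big(Pv\cdot\hat Dv+o(1)|v|^2\big)\le-\tfrac12\varepsilon m_1|v|^2$$
for small $\varepsilon$. All eigenvalues of the linearization thus have negative real part. ■

## D Appendix: Destabilization

**Proof of Proposition 4.** Let $\gamma$ be game 0.

*Step 1: The games.* Take a profile $\hat\sigma$ whose two supports have the same size $d+1\ge2$. Fix orthonormal bases of $T^1$ and $T^2$, and take $d\times d$ matrices $X,Y$ with
$$\det X\,\det Y<0 .$$
For part (i), any such choice will do, for instance $d=1$, $X=1$, $Y=-1$. We regard these matrices as maps from $T^2$ to $T^1$, extended by zero on the orthogonal complement.

Choose distinct $\alpha_1,\alpha_2>0$ that are not eigenvalues of $X^{-1}Y$, and put
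$$X_1=\frac{Y-\alpha_2X}{\alpha_1-\alpha_2},\qquad X_2=\frac{Y-\alpha_1X}{\alpha_2-\alpha_1}.$$
These matrices are invertible, $X_1+X_2=X$, and $\alpha_1X_1+\alpha_2X_2=Y$. For $j=1,2$ define
$$u^1_j=X_j(\sigma^2_j-\hat\sigma^2)-K\mathbf 1_{A_1\setminus S_1},\qquad u^2_j=-\alpha_jX_j^\top(\sigma^1_j-\hat\sigma^1)-K\mathbf 1_{A_2\setminus S_2},$$
with $K$ so large that actions outside the supports are strictly dominated.

Let $\sigma$ be an equilibrium of game $j$. The number $(\sigma^1-\hat\sigma^1)\cdot X_j(\sigma^2-\hat\sigma^2)$ is nonnegative by player 1's optimality and nonpositive by player 2's. So each $\hat\sigma^i$ is also a best reply to $\sigma^{-i}$, and each player is indifferent on $S_i$. Invertibility gives $\sigma=\hat\sigma$. By Lemma 1(ii) and Proposition 1, this unique equilibrium is a stable outcome when game $j$ is learned alone.

*Step 2: The partitions in use.* Suppose no $\eta$ as in (i) exists. Then there are $\xi_m\to0$, noise levels $\varepsilon_m$ with $\varepsilon_m/\xi_m\to0$, and asymptotically stable rest points $x_m\to x$, such that play in game 0 is pure at $x$. By Proposition 1, $\sigma_1=\sigma_2=\hat\sigma$ at $x$.

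Consider one player. Let $a$ be her action in game 0 at $x$, and let $s=\hat\sigma(a)<1$. Choose lotteries over plans whose marginals are her $\sigma_j(x_m)$ and which converge to the law of $(a,b,b)$ with $b\sim\hat\sigma$. For example, apply the three quantile functions to one uniform random variable.

Average Lemma 1(i) over these lotteries. The gross payoffs cancel. Dividing by $\xi_m$ and passing to the limit gives, at $x$,
$$\sum_Gq_G\,\Xi_0(|G|)\le s\,\Xi_0(1)+(1-s)\,\Xi_0(2).$$
Hence $q_{G_C}\ge s$, and if equality holds then the finest partition has probability zero.

On the other hand, every class in use that contains game 0 plays $a$. Games 1 and 2 are each played with action $a$ with probability $s$. So $q_{G_C}+q_{01|2}\le s$ and $q_{G_C}+q_{02|1}\le s$. It follows that $q_{G_C}=s$ and $q_{0|12}=1-s$. Also $p_{\{1,2\}}$ is $\hat\sigma$ conditioned on not playing $a$.

*Step 3: Instability.* Set noise and costs to zero. Consider the states in which each distribution keeps the support it has at $x$, and each unused class keeps its value at $x$. This set is invariant. On it, play in game 0 is constant, and the common play $\sigma^i$ in games 1 and 2 is a coordinate system near $x$, ranging over an open subset of $\hat\sigma^i+T^i$. As in (5),
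$$\mathcal M^1\dot\sigma^1=X(\sigma^2-\hat\sigma^2),\qquad\mathcal M^2\dot\sigma^2=-Y^\top(\sigma^1-\hat\sigma^1),$$
with positive definite $\mathcal M^i$.

The Jacobian of this system at $x$ has dimension $2d$, and its determinant has the sign of $\det X\det Y<0$. It therefore has a positive eigenvalue. By invariance, so does the Jacobian of the full system. The field (1)–(2) is polynomial in the state, the noise and the costs. So for large $m$ the Jacobian at $x_m$ has an eigenvalue with positive real part. This contradiction proves (i).

*Step 4: The choice of $X$ and $Y$ in (ii).* Let $\hat\sigma$ be the completely mixed equilibrium. Up to terms that do not depend on a player's own action,
$$u^1_0=X_0(\sigma^2_0-\hat\sigma^2),\qquad u^2_0=Y_0^\top(\sigma^1_0-\hat\sigma^1),$$
for linear maps $X_0,Y_0:T^2\to T^1$. If $(a,b)$ is a strict equilibrium, then
$$(e_a-\hat\sigma^1)\cdot(X_0+Y_0)(e_b-\hat\sigma^2)>0 .$$
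So $X_0+Y_0$ has a singular value decomposition $U_1\operatorname{diag}(\nu_1,\dots,\nu_d)U_2^\top$ with $\nu_1>0$. Take
$$X=U_1\operatorname{diag}(-\nu_1/2,1,\dots,1)U_2^\top,\qquad Y=X+X_0+Y_0 .$$
Then $\det X\det Y<0$. Perturb $X$ slightly, keeping the formula for $Y$, so that $X+X_0$ is invertible as well. Construct games 1 and 2 as in Step 1. Then (10) holds with $\rho_j=0$, affine $h_j$, and
$$Z=\begin{pmatrix}0&X+X_0\\-(X+X_0)^\top&0\end{pmatrix},$$
which is invertible on $T$.

*Step 5: Stability of $\hat\sigma$.* There are now no $y$ coordinates. The base point has $\hat t_G=\lambda/c_G$ and uniform $\hat p_g$.

By (11), rest points solve $Zz+\varepsilon\Psi_z=0$ and $\Psi_{t,p}=0$. At $\varepsilon=0$ the base point is a solution. By (13), the Jacobian of these equations there is block triangular, with diagonal blocks $Z$ and the $(t,p)$ block of $-H$. The implicit function theorem gives rest points $\hat\omega+O(\varepsilon)$.

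All $\hat p_g$ coincide, and $\sum_{g\ni j,\,g\ne\Gamma}R_g=\sum_{G\ne G_C}t_G$ for every $j$. Hence the part of $D\tau_j[v]$ that depends on $(v_z,v_t)$ is the same for all $j$. Since $\sum_jN_j=Z$ is skew-symmetric, this part cancels in (13) when $v'=v$. So for some matrix $N$,
$$v\cdot\hat Dv=-v\cdot Hv+v_z\cdot Nv_p .$$
Let
$$\Lambda=\tfrac12v\cdot\mathcal Mv+\varepsilon\,(\mathcal M_zv_z)\cdot Z^{-1}Nv_p .$$
The $z$ and $p$ blocks of $\mathcal M$ have positive definite limits, so $\Lambda$ is positive definite for small $\varepsilon$. Along the linearization, $\mathcal M_z\dot v_z=Zv_z+O(\varepsilon)|v|$ and $\dot v_p=O(\varepsilon)|v|$. Moreover, $(Zv_z)\cdot Z^{-1}Nv_p=-v_z\cdot Nv_p$. Therefore
$$\dot\Lambda=-\varepsilon\,v\cdot Hv+o(\varepsilon)|v|^2 ,$$
which is negative definite for small $\varepsilon$ by Lemma 2. The rest points are asymptotically stable, and their play converges to $\hat\sigma$ in all three games. ■
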